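# Topological Criteria for the Convergence of SAA in Constrained Minimax Stochastic Optimization and Their Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the sample average approximation (SAA) method converges for minimax stochastic problems on a compact set with expectation equality and inequality constraints. An essential value $z^\#$, never smaller than the optimal value $z^*$, is defined by an extension problem for maps into a sphere. For continuous integrands with an integrable envelope, the upper limit of the SAA optimal values is at most $z^\#$ with probability one. If the random vector has infinite support, it equals $z^\#$ for a generic integrand and for some bounded ones. Hence $z^\#=z^*$ is necessary and sufficient for convergence under all such integrands, and no sampling method has this property on a strictly larger class of problems. For semialgebraic constraints and solution sets with a fixed smooth, square integrable, nondegenerate noise, a second topological condition characterizes convergence in probability. Finally, convergence of SAA is shown to be undecidable, already for three expectation equalities with linear means under deterministic linear and complementarity constraints.

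## 1. Introduction

Minimax stochastic optimization models decisions that must perform well under several expected costs at once. This paper studies the problem

$$
\begin{aligned}
\min_{x\in C}\quad & T(x)=\max_{1\le i\le m}\mathbb E[f_i(x,\xi)]\\
\text{s.t.}\quad & G_j(x)=\mathbb E[g_j(x,\xi)]\le 0,\quad j=1,\dots,p,\\
& H_l(x)=\mathbb E[h_l(x,\xi)]=0,\quad l=1,\dots,q,
\end{aligned}\tag{1}
$$

where $C\subset\mathbb R^n$ is nonempty and compact and $\xi$ is a random vector with values in $\Xi$. The SAA method replaces each expectation by an average over $N$ samples. Wang, He, and Wu [1] solve the sampled problem by a nonlinear Lagrange algorithm. Their convergence analysis assumes only an integrable envelope for the sampled values, but it needs linear independence, strict complementarity, and a second order condition. Some of their own test problems violate linear independence. The underlying question is which problems (1) can be solved by sampling at all.

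On the one hand, sufficient conditions are known. SAA converges under Slater's condition for convex inequalities [2], and Robinson's condition gives stability of smooth systems [3]. On the other hand, SAA can fail with equality constraints, as shown by Lew, Bonalli, and Pavone [4], and even for linear programs [5]. The usual remedy is to shift, relax, or penalize the sampled constraints, under assumptions that control the rate of the sampling error (see [4–7]). These works do not give a necessary and sufficient condition for the convergence of SAA.

This paper gives such conditions and shows that they cannot in general be checked by an algorithm.

1. For continuous integrands with an integrable envelope, and $\xi$ of infinite support, SAA converges with probability one for all integrands with given means exactly when $z^\#=z^*$ (Theorem 7).
2. No method that solves all these problems under every integrable law solves any other problem in the same sense. For bounded integrands, $z^\#$ is also the best limit of valid upper confidence bounds for $z^*$ (Theorem 9).
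3. For semialgebraic problems with a fixed smooth, square integrable, nondegenerate noise, SAA converges in probability exactly when no continuous vector field on the solution set avoids a certain family of cones (Theorem 10).
4. Convergence of SAA is undecidable for every odd $q\ge3$ (Theorem 12). For bounded rational polynomial samples on semialgebraic sets, a computable valid upper bound that converges whenever $z^\#=z^*$ exists exactly when $q$ is even or $q=1$ (Theorem 13).

Several ingredients come from other fields. The relation between stable zeros and extensions of maps into spheres is classical [8]. Franek and Krčál [9] used it to prove decidability and undecidability results for deterministic equations with a prescribed perturbation radius, and Franek, Krčál, and Wagner [10] applied it to worst-case optimal values. These are the closest earlier works. Lemma 3 and the reduction in Section 4 adapt their ideas, and the role of parity comes from [11, 12]. The lower bounds in Theorem 9 follow the contamination arguments of Dembo and Peres [13] and Donoho [14]. The cones in Theorem 10 are a real analogue of the normal cone of intersection theory [15]. The main new step is to show that sampling errors, which are centered averages and cannot be chosen at will, realize these topological obstructions.

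Section 2 collects the preliminaries. Section 3 proves the convergence criteria, and Section 4 treats computability. Examples are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries

This section fixes the notation and assumptions and then presents the definitions and lemmas used later.

Let $\mathcal D$ be the Banach space of continuous maps $D=(F,G,H):C\to\mathbb R^m\times\mathbb R^p\times\mathbb R^q$, with

$$\|D\|=\max_{x\in C}\max_{i,j}\{|F_i(x)|,\ |G_j(x)|,\ |H(x)|\},$$

where $|\cdot|$ is the Euclidean norm. For a datum $D\in\mathcal D$, put $T=\max_iF_i$ and

$$z^*(D)=\min\{T(x):x\in C,\ G(x)\le0,\ H(x)=0\},$$

with $\min\emptyset=+\infty$. Let $S^*$ be the set of minimizers. By compactness of $C$, the function $z^*$ is lower semicontinuous on $\mathcal D$.

Write $d=(f,g,h)$ for the integrand, $D=\mathbb E[d(\cdot,\xi)]$ for its mean, and

$$\widehat D_N=\frac1N\sum_{k=1}^Nd(\cdot,\xi_k),\qquad \widehat z_N=z^*(\widehat D_N).$$

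The basic assumptions, which follow from the first three assumptions of [1], are these.

(a) $d(x,\xi)$ is continuous in $x\in C$ and measurable in $\xi$.

(b) $\mathbb E\|d(\cdot,\xi)\|<\infty$.

(c) $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.

The next three assumptions are needed only for the fixed-noise criterion. Put $r=p+q$ and $e_c=(g,h)-(G,H)$.

(d) $C$, $G$, $H$, and $S^*$ are semialgebraic, $S^*\ne\emptyset$, and $r\ge1$.

(e) $e_c(\cdot,\xi)$ is the restriction of a random $C^{2n+2}$ function on a closed ball containing $C$ in its interior, whose $C^{2n+2}$ norm is square integrable.

(f) If $\nu$ is an $\mathbb R^r$-valued finite measure on $S^*$ and $\int e_c(x,\xi)\cdot d\nu(x)=0$ with probability one, then $\nu=0$.

If $S^*=\{x^*\}$, assumption (f) says that $(g,h)(x^*,\xi)$ has a nonsingular covariance matrix.

**Lemma 1** (see [2]). *Under (a)–(c), $\|\widehat D_N-D\|\to0$ with probability one.*

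We say that *SAA converges* if $\widehat z_N\to z^*$. By Lemma 1, cluster points of sampled solutions are feasible for (1). So when $z^*<\infty$, convergence is equivalent to the sampled solution sets being eventually nonempty with deviation from $S^*$ tending to zero.

**Definition 2.** For $z\in\mathbb R$ and $\varepsilon>0$, let

$$K(z,\varepsilon)=\{x\in C:T(x)\le z,\ G_j(x)\le-\varepsilon\ \text{for all }j\},$$
$$A(z,\varepsilon)=\{x\in K(z,\varepsilon):|H(x)|\ge\varepsilon\}.$$

The pair $(z,\varepsilon)$ is *essential* if the restriction of $H$ to $A(z,\varepsilon)$ has no continuous extension $K(z,\varepsilon)\to\mathbb R^q\setminus\{0\}$. For $q=0$ this means $K(z,\varepsilon)\neq\emptyset$. The *essential value* is

$$z^\#(D)=\inf\{z:(z,\varepsilon)\text{ is essential for some }\varepsilon>0\}.$$

We use Borsuk's homotopy extension theorem [8]: if two maps from a closed subset of a compact metric space into $\mathbb R^q\setminus\{0\}$ are homotopic and one extends to the whole space without zeros, then so does the other.

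**Lemma 3.** *Let $D\in\mathcal D$.*

(i) *If $(z,\varepsilon)$ is essential and $\|D'-D\|<\varepsilon$, then $z^*(D')\le z+\|D'-D\|$.*

(ii) *If $(z,\varepsilon)$ is not essential, there is a polynomial $\varphi\in\mathcal D$ with $\|\varphi\|\le1$ such that*

$$z^*(D+b\varphi+R)\ge z-\|R\|\quad\text{for all }b\ge4\varepsilon\text{ and }\|R\|\le b/4.\tag{2}$$

(iii) *One has*

$$z^\#(D)=\lim_{\rho\downarrow0}\ \sup_{\|D'-D\|<\rho}z^*(D').\tag{3}$$

*In particular $z^*\le z^\#$, with equality exactly at the continuity points of $z^*$.*

*Proof.* Write $K=K(z,\varepsilon)$ and $A=A(z,\varepsilon)$.

(i) On $A$, the segment from $H(x)$ to $H'(x)$ misses $0$. By Borsuk's theorem, $H'$ has a zero $x\in K$. At this point $G'(x)\le0$ and $T'(x)\le z+\|D'-D\|$.

(ii) There is a continuous unit vector field $\Phi$ on $K$ that equals $H/|H|$ on $A$. By the theorems of Tietze and Weierstrass, there is a polynomial map $\psi$ with $|\psi|\le1$ on $C$ and $|\psi-\Phi|\le1/4$ on $K$. Put $\varphi=(0,\mathbf 1,\psi)$, where $\mathbf 1=(1,\dots,1)\in\mathbb R^p$.

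Suppose that $x$ is feasible for $D+b\varphi+R$ and $T(x)\le z$. Then $G_j(x)\le-3b/4\le-\varepsilon$, so $x\in K$. The norm $|H(x)+b\Phi(x)|$ is at least $b$ if $x\in A$, and at least $b-\varepsilon\ge3b/4$ otherwise. Hence $|H(x)+b\psi(x)|\ge b/2>\|R\|$, contradicting feasibility. So every feasible point has $T(x)>z$, which gives (2).

(iii) By (i), the limit in (3) is at most $z^\#$. If $z<z^\#$, then (ii) applies for every $\varepsilon$. Taking $b=4\varepsilon$ and $R=0$ shows that the limit is at least $z$. □

It will be important that a single $\varphi$ works in (2) for all amplitudes $b\ge4\varepsilon$.

**Definition 4.** For $\varepsilon>0$ and $v=(v_G,v_H)\in\mathbb R^p\times\mathbb R^q$, let

$$\Gamma_\varepsilon=\{(x,v)\in C\times\mathbb R^r:G(x)+\varepsilon v_G\le0,\ H(x)+\varepsilon v_H=0\}.$$

Let $\Gamma(x)$ be the cone of all $v$ such that $(x,v)$ is a limit of points of $\Gamma_{\varepsilon_k}$ for some $\varepsilon_k\downarrow0$. Put $\Gamma^*=\{(x,v):x\in S^*,\ v\in\Gamma(x)\}$.

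Thus $\Gamma(x)$ consists of the directions of constraint error that can be compensated by a small move from $x$.

**Lemma 5.** *Under (d), $\Gamma^*$ is closed and is a finite union of $C^{n+1}$ submanifolds $\Sigma\subset\mathbb R^{n+r}$ with the following property. For every compact $Q\subset\Sigma$, there are continuous maps $\lambda_\varepsilon:Q\to\Gamma_\varepsilon$, defined for small $\varepsilon>0$, that converge uniformly to the identity of $Q$.*

*Proof.* We use the monotonicity, choice, and cell decomposition theorems for semialgebraic sets [16]. The set $\Gamma^*$ is obtained from the closure of $\{(x,v,\varepsilon):\varepsilon>0,\ (x,v)\in\Gamma_\varepsilon\}$ by imposing $\varepsilon=0$ and $x\in S^*$. So it is closed and semialgebraic.

Each $\Gamma_\varepsilon$ is closed and contains $S^*\times\{0\}$. For $\gamma\in\Gamma^*$, choose semialgebraically a point $\lambda(\gamma,\varepsilon)\in\Gamma_\varepsilon$ nearest to $\gamma$. The distance $|\lambda(\gamma,\varepsilon)-\gamma|$ is semialgebraic in $\varepsilon$ and has lower limit $0$ as $\varepsilon\downarrow0$. Hence it tends to $0$ and is nondecreasing on some interval $(0,a(\gamma))$. The largest such $a(\gamma)\le1$ is semialgebraic in $\gamma$.

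Decompose $\{(\gamma,\varepsilon):\gamma\in\Gamma^*,\ 0<\varepsilon<a(\gamma)\}$ cylindrically into $C^{n+1}$ cells on which $\lambda$ is continuous. Over each base cell $\Sigma$, the lowest cell has the form $\{0<\varepsilon<a_\Sigma(\gamma)\}$ with $a_\Sigma$ positive and continuous. Thus $\lambda_\varepsilon=\lambda(\cdot,\varepsilon)$ is continuous on $Q$ for $\varepsilon<\min_Qa_\Sigma$. Dini's theorem gives the uniform convergence. □

Finally, let $\mathbb S=\{y\in\mathbb R^q:|y|_1=1\}$, triangulated by its faces.

**Lemma 6** (see [11, 12]). *Fix $q\ge1$. Given finite simplicial complexes $Y\subset X$ and a simplicial map $\chi:Y\to\mathbb S$, consider the question whether $\chi$ has a continuous extension $X\to\mathbb S$. This question is undecidable if $q\ge3$ is odd. It is decidable if $q$ is even or $q=1$.*

The cases $q=1,2$ reduce to connected components and first cohomology. The choice of triangulation of the sphere is immaterial, by simplicial approximation and homotopy extension.

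## 3. The SAA Method and Its Convergence

This section first treats all integrands satisfying (a)–(c), then arbitrary sampling methods, and then a fixed smooth noise.

**Theorem 7.** *Let $D\in\mathcal D$.*

(i) *If (a)–(c) hold and the integrand has mean $D$, then with probability one*

$$z^*\le\liminf_{N\to\infty}\widehat z_N\le\limsup_{N\to\infty}\widehat z_N\le z^\#.$$

(ii) *Suppose that (c) holds and the law of $\xi$ has infinite support. Let $\mathcal N$ be the Banach space of integrable maps $e:\Xi\to\mathcal D$ with mean zero, normed by $\mathbb E\|e\|$. For all $e$ in a dense $G_\delta$ subset of $\mathcal N$, the integrand $D+e$ satisfies*

$$\limsup_{N\to\infty}\widehat z_N=z^\#\quad\text{with probability one.}\tag{4}$$

*For every $\sigma>0$, (4) also holds for some $e\in\mathcal N$ such that every $e(\cdot,\xi)$ is a polynomial of norm at most $\sigma$.*

(iii) *For such a law of $\xi$, SAA converges with probability one for every integrand with mean $D$ satisfying (a)–(c) if and only if $z^\#=z^*$.*

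*Proof.* Statement (i) follows from Lemma 1, lower semicontinuity, and (3). Statement (iii) follows from (i) and (ii). To prove (ii), choose real numbers $z_j<z^\#$ increasing to $z^\#$, and let

$$\mathcal O_j=\{e\in\mathcal N:\ \mathbb P(\widehat z_N>z_j\text{ for some }N\ge j)>1-1/j\}.$$

Let $e\in\bigcap_j\mathcal O_j$. For fixed $i$, the events $\{\sup_{N\ge j}\widehat z_N>z_i\}$ decrease in $j$ and their probabilities tend to one. So $e$ satisfies (4). The rest of the proof has three parts.

(A) *Each $\mathcal O_j$ is open.* Every convergent sequence in $\mathcal N$ has a subsequence converging almost everywhere. Along it, each $\widehat D_N$ converges almost surely. Lower semicontinuity of $z^*$ and Fatou's lemma show that the probability defining $\mathcal O_j$ is lower semicontinuous in $e$.

(B) *Let $e_0\in\mathcal N$ take finitely many values. Let $\eta:\Xi\to[-1,1]$ satisfy $\mathbb E\eta=0$, $\mathbb E\eta^2>0$, and $\mathbb E[\eta e_0]=0$. Then for every $w>0$ there is a polynomial $\varphi$ with $\|\varphi\|\le1$ and $e_0+w\eta\varphi\in\mathcal O_j$.*

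Denote sample means by bars, and consider the events

$$E_N=\{w\bar\eta_N>N^{-1/2},\ \ 4\|\bar e_{0,N}\|<N^{-1/2}\}.$$

By the finite-dimensional central limit theorem, $\sqrt N\bar\eta_N$ and $\sqrt N\bar e_{0,N}$ converge jointly to independent centered Gaussian variables, the first being nondegenerate. Hence $\liminf_N\mathbb P(E_N)>0$. By the Hewitt–Savage law, infinitely many $E_N$ occur with probability one.

Take $z'\in(z_j,z^\#)$ and $M\ge j$ with $M^{-1/2}<z'-z_j$. Then take $M'$ so large that

$$\mathbb P\Big(\bigcup_{M\le N\le M'}E_N\Big)>1-1/j.$$

The events $E_N$ do not involve $\varphi$, so we may choose $\varphi$ after $M'$. Let it be given by Lemma 3(ii) for $z'$ and $\varepsilon=1/(4\sqrt{M'})$. For the noise $e_0+w\eta\varphi$,

$$\widehat D_N=D+b\varphi+R,\qquad b=w\bar\eta_N,\quad R=\bar e_{0,N}.$$

On $E_N$ with $M\le N\le M'$, we have $b\ge4\varepsilon$ and $\|R\|\le b/4$. So (2) gives $\widehat z_N\ge z'-\|R\|>z_j$, which proves (B).

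(C) Elements $e_0$ with finitely many values are dense in $\mathcal N$. Since the support of $\xi$ is infinite, some level set of $e_0$ contains two disjoint sets of positive probability. A suitable combination of their indicators is a function $\eta$ as in (B). Letting $w\downarrow0$ shows that $\mathcal O_j$ is dense, and Baire's theorem gives the first claim of (ii).

For the second claim, choose such centered combinations $\eta_1,\eta_2,\dots$ on pairwise disjoint pairs of sets. Starting from $e_0=0$, use (B) to construct

$$e_j=e_{j-1}+w_j\eta_j\varphi_j\in\mathcal O_j.$$

By (A), $\mathcal O_j$ contains a closed ball of some radius $\rho_j>0$ around $e_j$. At step $j$, take $w_j=2^{-j}\min\{\sigma,\rho_1,\dots,\rho_{j-1}\}$. Then $e=\sum_jw_j\eta_j\varphi_j$ lies in every $\mathcal O_j$. For each $\xi$ at most one term is nonzero, so $e(\cdot,\xi)$ is a polynomial of norm at most $\sigma$. □

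*Remark 8.* If $D$ is twice continuously differentiable, so is the last integrand. Thus $z^\#=z^*$ is also the exact condition under the smoothness and envelope assumptions of [1].

For $q=0$, $z^\#$ is the infimum of $T$ over the strictly feasible points. In general, the Mangasarian–Fromovitz condition at one solution in the interior of $C$ implies $z^\#=z^*$. Indeed, arbitrarily near that solution there is a $q$-dimensional disc on which $G<0$ and which $H$ maps homeomorphically onto a ball around $0$. For $z>z^*$ and small $\varepsilon$, an extension as in Definition 2 would retract this ball onto its boundary.

Next we ask whether another method can do better. A *method* is a sequence of measurable functions $V_N$, with values in $(-\infty,+\infty]$, of the $N$ sampled functions $d(\cdot,\xi_k)\in\mathcal D$ and of independent auxiliary randomness. It is not told the law of these functions. This covers relaxed SAA and the algorithm of [1] with any rule for its parameters.

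A method *solves* $D$ if $V_N\to z^*(D)$ in probability for every integrable law on $\mathcal D$ with mean $D$. Put

$$\mathcal R=\{D\in\mathcal D:z^\#(D)=z^*(D)\}.$$

This class includes the infeasible data. For fixed $\alpha\in(0,1)$ and $\beta>0$, call a law *bounded* if it is supported in $\{\|\cdot\|\le\beta\}$. A method is a *valid bound* if $\mathbb P(V_N\ge z^*(D))\ge1-\alpha$ for all $N$ and all bounded laws, where $D$ is the mean.

**Theorem 9.** (i) *SAA solves every $D\in\mathcal R$. A method that solves every $D\in\mathcal R$ solves no datum outside $\mathcal R$.*

(ii) *Every valid bound satisfies $\mathbb P(V_N\ge z^\#(D))\ge1-\alpha$ for all $N$ and all bounded laws whose mean has $\|D\|<\beta$.*

(iii) *There is a valid bound that converges to $z^\#(D)$ with probability one under every bounded law.*

*Proof.* (i) The first claim is Theorem 7(i). Let the method solve all data in $\mathcal R$, and suppose that $z^*(D)<z<z^\#(D)$. The set $\{z^*>z\}$ is open, and $D$ lies in its closure by (3). A lower semicontinuous function on a Banach space has a dense set of continuity points. So there are $D_j\in\mathcal R$ with $z^*(D_j)>z$ and $\|D_j-D\|\le2^{-j}$.

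Let $P_1=\delta_{D_1}$. Given a finitely supported law $P_j$ with mean $D_j$, choose $N_j>N_{j-1}$ such that $V_{N_j}>z$ with probability at least $3/4$ under $P_j$. Put $t_j=2^{-j-2}/N_j$ and

$$P_{j+1}=(1-t_j)P_j+t_j\,\delta_{D_j+(D_{j+1}-D_j)/t_j}.$$

This law has mean $D_{j+1}$. The new atom contributes at most $t_j(1+\|D_j\|)+\|D_{j+1}-D_j\|$ to the integral of $1+\|\cdot\|$, and these numbers are summable. Hence the first moments are bounded, and $\sum_j\int(1+\|\cdot\|)\,d|P_{j+1}-P_j|<\infty$. So $P_j$ converges to an integrable law $P$ with mean $D$.

The total variation distance between $P$ and $P_j$ is at most $\sum_{k\ge j}t_k\le1/(4N_j)$. Under $P$, therefore, $\mathbb P(V_{N_j}>z)\ge1/2$ for all $j$. The method does not solve $D$.

(ii) Let $P$ be the law, $z<z^\#(D)$, and $t\in(0,1)$. By (3), there is $D'$ with $z^*(D')>z$ and $\|D'-D\|<t(\beta-\|D\|)$. The law

$$(1-t)P+t\,\delta_{D+(D'-D)/t}\tag{5}$$

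is bounded and has mean $D'$. Validity under this law gives $\mathbb P(V_N>z)\ge1-\alpha-Nt$ under $P$. Let $t\downarrow0$ and then $z\uparrow z^\#$.

(iii) With independent fair signs $s_k$, take the standard symmetrization radius

$$r_N=2\Big\|\frac1N\sum_{k=1}^Ns_kd(\cdot,\xi_k)\Big\|+\beta\sqrt{\frac{18\ln(N^2/\alpha)}N}.\tag{6}$$

The difference between $\|\widehat D_N-D\|$ and the first term of (6) has nonpositive mean, by symmetrization. It changes by at most $6\beta/N$ when one pair $(\xi_k,s_k)$ is changed. The bounded differences inequality [17] gives

$$\mathbb P(\|\widehat D_N-D\|\ge r_N)\le\alpha/N^2.\tag{7}$$

Put $V_N=\sup\{z^*(D'):\|D'-\widehat D_N\|<r_N\}$. This is lower semicontinuous in $(\widehat D_N,r_N)$, hence measurable, and it is valid by (7). With probability one, $r_N\to0$ by Lemma 1, and the open ball eventually contains $D$ by the Borel–Cantelli lemma. Now (3) gives $V_N\to z^\#$. □

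Assumptions (a)–(c), like those of [1], place no bound on derivatives of the noise. When derivatives are controlled, convergence in probability has a different exact criterion, which applies to each nondegenerate noise separately.

**Theorem 10.** *Under (a)–(f), SAA converges in probability if and only if there is no continuous map $\varphi:S^*\to\mathbb R^r$ such that*

$$\varphi(x)\notin\Gamma(x)\quad\text{for all }x\in S^*.\tag{8}$$

*Proof.* (A) *The Gaussian limit.* Put $\varepsilon_N=N^{-1/2}$ and $Z_N=\varepsilon_N\sum_{k\le N}e_c(\cdot,\xi_k)$. A point $x$ is feasible for the sampled problem exactly when

$$(x,Z_N(x))\in\Gamma_{\varepsilon_N}.\tag{9}$$

We may center the extension in (e), since its mean vanishes on $C$. By the central limit theorem in the Sobolev space $W^{2n+2,2}$ of the ball, $Z_N$ converges in law to a centered Gaussian element $Z$. This space embeds continuously in $C^{n+1}$.

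The support of $Z|_{S^*}$ is a closed linear subspace of $C(S^*;\mathbb R^r)$. By (f), no nonzero continuous functional annihilates it, so it is the whole space.

Convergence in probability to a constant depends only on the marginal laws. By Skorokhod's representation, we may therefore assume that $Z_N\to Z$ and $\widehat F_N\to F$ uniformly with probability one.

(B) *Necessity.* Suppose that (8) has a continuous solution. Since $\Gamma^*$ is closed and $S^*$ is compact, these solutions form an open subset of $C(S^*;\mathbb R^r)$. So $Z|_{S^*}$ is one of them with positive probability.

On this event, $\liminf\widehat z_N>z^*$. Otherwise a subsequence of sampled solutions would converge to some $x\in S^*$, and (9) would give $Z(x)\in\Gamma(x)$. Hence SAA does not converge in probability.

(C) *Sufficiency.* Expand $Z=\sum_i\zeta_i\psi_i$ in the Sobolev space, with independent standard normal $\zeta_i$. By (f), the vectors $\psi_i(x)$ span $\mathbb R^r$ at each $x\in S^*$. By compactness, finitely many, say $\psi_1,\dots,\psi_k$, do so at all these points.

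Let $\Sigma$ be a manifold from Lemma 5, and put $\Psi(x,v)=Z(x)-v$. Condition on $(\zeta_i)_{i>k}$. As a function of $(x,v)\in\Sigma$ and $(\zeta_1,\dots,\zeta_k)$, the map $\Psi$ is a $C^{n+1}$ submersion. Since $n+1>\dim\Sigma-r$, the parametric transversality theorem [18, Chapter 3] applies. Thus, with probability one, $0$ is a regular value of $\Psi|_\Sigma$ for each of the finitely many $\Sigma$.

Fix such an outcome, and suppose that (8) has no continuous solution. Then $\gamma=(x,Z(x))$ belongs to some $\Sigma$ for some $x\in S^*$. Since $\Psi|_\Sigma$ is a submersion at $\gamma$, there are a closed ball $B\subset\mathbb R^r$ around $0$ and a continuous map $\iota:B\to\Sigma$ with $\iota(0)=\gamma$ and $\Psi(\iota(w))=w$.

Apply Lemma 5 to $Q=\iota(B)$, and put $\Psi_N(x,v)=Z_N(x)-v$. The continuous maps $\Psi_N\circ\lambda_{\varepsilon_N}\circ\iota$ converge uniformly on $B$ to the identity. By Brouwer's theorem they have zeros $w_N$ for large $N$, and necessarily $w_N\to0$.

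The points $(x_N,v_N)=\lambda_{\varepsilon_N}(\iota(w_N))$ lie in $\Gamma_{\varepsilon_N}$ and satisfy $v_N=Z_N(x_N)$ and $x_N\to x$. By (9), $x_N$ is feasible for the sampled problem. So $\limsup\widehat z_N\le T(x)=z^*$, and lower semicontinuity completes the proof. □

**Corollary 11.** *Assume (a)–(f).*

(i) *If $S^*=\{x^*\}$, then SAA converges in probability if and only if $\Gamma(x^*)=\mathbb R^r$.*

(ii) *Let $p=0$ and $S^*\subset\operatorname{int}C$. Suppose that near $S^*$ the map $H$ is $C^1$, with Jacobian $J_H$, and $\operatorname{dist}(x,H^{-1}(0))\le\kappa|H(x)|$ for some $\kappa$. Then SAA converges in probability if and only if there is no continuous map $y:S^*\to\mathbb R^q\setminus\{0\}$ with $J_H(x)^Ty(x)=0$ on $S^*$.*

*Proof.* Statement (i) is immediate. For (ii), we show that $\Gamma(x)=\operatorname{Im}J_H(x)$ on $S^*$. The points $x-\varepsilon u$ give $J_H(x)u\in\Gamma(x)$.

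Conversely, let $H(x_k)=-\varepsilon_kv_k$ with $(x_k,v_k)\to(x,v)$, and let $x_k'$ be a zero of $H$ nearest to $x_k$. The vectors $u_k=(x_k'-x_k)/\varepsilon_k$ are bounded, and $v_k=J_H(x)u_k+o(1)$. So $v\in\operatorname{Im}J_H(x)$.

Since $\Gamma^*$ is closed, the rank of $J_H$ is upper semicontinuous on $S^*$, and hence locally constant there. The orthogonal projection onto $\ker J_H(x)^T$ is therefore continuous. It turns a solution of (8) into a map $y$ as stated. Conversely, such a map $y$ solves (8). □

Linear independence forbids a nonzero singular multiplier at a solution. In the setting of (ii), what SAA needs is only that such multipliers cannot be chosen continuously over the whole solution set.

## 4. Undecidability and Implementable Bounds

For rational polynomial data, the classical rank and Slater conditions can be checked by Tarski's decision procedure [19]. The next theorem shows that no checkable condition is equivalent to convergence, even when the noise is explicit, bounded, and analytic.

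Consider problem (1) with $T=0$, $p=0$, and

$$
\begin{aligned}
C&=\Big\{x\ge0:\ \sum_ix_i=1,\ \ x_ix_j=0\text{ for }\{i,j\}\in\mathcal E\Big\},\\
h(x,\xi)&=Lx+s\exp(\omega\cdot x),
\end{aligned}\tag{10}
$$

where $\xi=(s,\omega)$ is uniform on $[-1,1]^q\times[-1,1]^n$. The input consists of a list $\mathcal E$ of pairs and a rational $q\times n$ matrix $L$. The expectation constraint is $Lx=0$.

**Theorem 12.** *Fix an odd $q\ge3$. For feasible problems of the form (10), each of the following properties is undecidable: SAA converges with probability one; SAA converges in probability; $z^\#=z^*$.*

*Proof.* (A) *Construction.* Let $(X,Y,\chi)$ be an instance from Lemma 6, with $X$ nonempty. Index the variables by the pairs $(\sigma,0)$, where $\sigma$ is a nonempty simplex of $X$, and $(\sigma,1)$, where $\sigma$ is a nonempty simplex of $Y$. Order them by

$$(\sigma,i)\le(\tau,j)\iff\sigma\subset\tau\text{ and }i\le j.$$

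Let $\mathcal E$ list the incomparable pairs, so that the support of each $x\in C$ is a chain. With $b_\sigma$ the barycenter of $\sigma$, define

$$\pi(x)=\sum_{(\sigma,i)}x_{(\sigma,i)}b_\sigma,\qquad t(x)=\sum_\sigma x_{(\sigma,1)},\qquad Lx=\sum_\sigma x_{(\sigma,1)}\chi(b_\sigma).$$

By the standard triangulation of a prism, $(\pi,t)$ is a homeomorphism from $C$ onto $(X\times\{0\})\cup(Y\times[0,1])$. All points with $t=0$ are feasible, so $z^*=0$. At points with $t=1$ we have $Lx=\chi(\pi(x))$, because $\chi$ is affine on simplices.

(B) *Suppose that $\chi$ does not extend.* Let $H'$ be continuous with $|H'(x)-Lx|_1<1$ on $C$, and assume that it has no zero. Its restriction to $Y\times\{0\}$ is homotopic in $\mathbb R^q\setminus\{0\}$ to its restriction to $Y\times\{1\}$. The latter is homotopic to $\chi$ along segments. The former extends to $X\times\{0\}$, so Borsuk's theorem and normalization give an extension of $\chi$, a contradiction.

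Hence every such $H'$ has a zero. By (3), $z^\#=0=z^*$, and SAA converges with probability one.

(C) *Suppose that $\Phi:X\to\mathbb S$ extends $\chi$.* Put $\varphi=\Phi\circ\pi$. If $t(x)>0$, the largest element in the support of $x$ is $(\tau,1)$ for a simplex $\tau$ of $Y$. Both $Lx/t(x)$ and $\varphi(x)$ then lie in the face $\chi(\tau)$ of $\mathbb S$. The norm $|\cdot|_1$ is linear on the cone over a face, so

$$|Lx+\varepsilon\varphi(x)|_1=t(x)+\varepsilon\qquad(\varepsilon>0).\tag{11}$$

This also holds when $t(x)=0$. Thus $z^\#=+\infty$ by (3).

By (11), the sampled problem is infeasible whenever $\max_C|Z_N-\varphi|_1<1$, where $Z_N$ is the normalized sampling error. The noise in (10) satisfies (e). It also satisfies (f) with $C$ in place of $S^*$, since a compactly supported measure whose Laplace transform vanishes on a cube is zero. As in part (A) of the proof of Theorem 10, the limit law of $Z_N$ has full support among the continuous maps on $C$. Therefore

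$$\liminf_{N\to\infty}\mathbb P(\widehat z_N=+\infty)>0.$$

All three properties hold in case (B), and all fail in case (C). Lemma 6 completes the proof. □

We now ask whether the bound of Theorem 9(iii) can be computed. Fix $q$ and rational numbers $\alpha\in(0,1)$ and $\beta>1$. An *implementable bound* is a Turing machine with a fair coin. It receives $n,m,p$, a description of a compact semialgebraic set $C$ by rational polynomials, and $N$ sampled functions given as rational polynomials. It halts with probability one and returns $V_N\in\mathbb Q\cup\{+\infty\}$. Validity and convergence now refer to bounded laws on rational polynomial data.

**Theorem 13.** *There is a valid implementable bound that converges in probability to $z^*(D)$ whenever $z^\#(D)=z^*(D)$ if and only if $q$ is even or $q=1$.*

*Proof.* (A) *Let $q$ be even or $q=1$.* We first show that, for rational polynomial data and rational $z,\varepsilon$, it is decidable whether $(z,\varepsilon)$ is essential. For $q=0$ this is an emptiness test.

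For $q\ge1$, compute a triangulation of $K(z,\varepsilon)$ in which $A(z,\varepsilon)$ is a subcomplex and each $H_l$ has constant sign on each open simplex [19]. At each vertex $a$ of $A(z,\varepsilon)$, choose $l$ with $H_l(a)\ne0$. Let $\chi(a)$ be the $l$th unit vector multiplied by the sign of $H_l(a)$.

By continuity, $\chi(a)\cdot H(x)>0$ on every open simplex having $a$ as a vertex. So no two vertices of a simplex receive opposite vectors. Hence $\chi$ defines a simplicial map into $\mathbb S$, and it is homotopic to $H$ on $A(z,\varepsilon)$ along segments. Lemma 6 decides whether it extends.

Now compute a rational $\rho_N\in[r_N,r_N+1/N]$, with $r_N$ as in (6), and return

$$V_N=\rho_N+\min\{z\in N^{-1}\mathbb Z\cap[-N,N]:(z,\rho_N)\text{ is essential for }\widehat D_N\}.$$

If $\|\widehat D_N-D\|<\rho_N$, then $V_N\ge z^*(D)$ by Lemma 3(i). By (7), the bound is valid, and with probability one this event occurs for all large $N$.

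Let $(z,\varepsilon)$ be essential for $D$, and take such an $N$ with $5\rho_N<\varepsilon$. If $(z',\rho_N)$ is not essential for $\widehat D_N$, Lemma 3(ii) gives $D'$ with $\|D'-\widehat D_N\|\le4\rho_N$ and $z^*(D')\ge z'$. Lemma 3(i) gives $z^*(D')<z+5\rho_N$. So every $z'\ge z+5\rho_N$ yields an essential pair, and

$$V_N\le z+6\rho_N+1/N$$

for large $N$. Thus $\limsup V_N\le z^\#(D)$ with probability one.

(B) *Let $q\ge3$ be odd,* and suppose that such a machine exists. Given $(X,Y,\chi)$, let $D$ be the mean datum constructed in Theorem 12. Then $\|D\|\le1<\beta$. Run the machine on $N$ copies of $D$.

If $\chi$ does not extend, then $z^\#=z^*=0$, and $\mathbb P(V_N<1)\to1$. If $\chi$ extends, then $z^\#=+\infty$, and the proof of Theorem 9(ii) gives $\mathbb P(V_N<1)\le\alpha$ for all $N$. That proof applies because $\{z^*>1\}$ is open, so that $D'$ in (5) can be a rational polynomial and $t$ can be rational.

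Thus $\chi$ does not extend exactly when $\mathbb P(V_N<1)>\alpha$ for some $N$. When this holds, it can be confirmed in finite time by enumerating $N$ and finite runs of the machine.

Extendability can also be confirmed in finite time. It holds exactly when some rational polynomial map $\psi$ has no zero on $X$ and satisfies $|\psi-\chi|_1<1$ on $Y$, and Tarski's procedure checks each candidate. Running both enumerations in parallel decides the extension problem, contradicting Lemma 6. □

## 5. Examples

In this section the criteria are applied to four problems with $p=0$. In each of them, linear independence fails at every feasible point.

*Example 1.* Example 4 of [1] has the constraints

$$h_1=2\xi(x_1^2+x_2^2)+x_1x_2,\qquad h_2=-2\xi x_1+x_2^2,$$

with $\xi$ uniform on $[0,1]$. Take $C$ to be a ball around the origin. Since $H_1\ge0$, adding a positive constant to $H_1$ destroys feasibility, so $z^\#=+\infty$. The sampled problems in [1] are feasible because the noise vanishes at the origin. If $\xi-1/2$ is added to $h_1$, the true problem is unchanged. The sampled problem is then infeasible whenever $\bar\xi_N>1/2$, which has probability $1/2$.

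*Example 2.* Let $n=q\ge2$, $T=0$, $C=\{1/2\le|x|\le2\}$, and $H(x)=(|x|^2-1)x$. The solution set is the unit sphere, and the singular multipliers are its tangent vectors.

The map $H/|H|$ has degree $1$ on the outer boundary sphere and $(-1)^n$ on the inner one. For odd $n$, therefore, $z^\#=z^*$, and SAA converges with probability one under (a)–(c). For even $n$, take an orthogonal skew-symmetric matrix $J$ and $h=H(x)+\xi Jx$, with $\xi$ uniform on $[-1,1]$. The two terms are orthogonal, so every sampled problem is infeasible with probability one. Here the criterion of Corollary 11(ii) is the hairy ball theorem.

*Example 3.* Let $C$ be the unit ball of $\mathbb C^2=\mathbb R^4$, and

$$H(a,b)=(2a\bar b,\ |a|^2-|b|^2)\in\mathbb R^3.$$

The origin is the only feasible point, and the Jacobian vanishes there. On each sphere around the origin, $H/|H|$ is the Hopf map, which does not extend to the ball. So $z^\#=z^*$ for every objective, and SAA converges with probability one under (a)–(c).

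*Example 4.* Let $C=[-1,1]^2$ and $H(x)=(x_1+\mathrm ix_2^2)^3\in\mathbb C=\mathbb R^2$. The origin is the only feasible point. Every complex number has a cube root in the closed upper half plane, so $\Gamma(0)=\mathbb R^2$. Hence SAA converges in probability under (a)–(f).

However, $(x_1+\mathrm i(x_2^2+\varepsilon))^3$ has no zero, so $z^\#=+\infty$. For a generic noise in the sense of Theorem 7, the sampled problem is infeasible infinitely often. Thus the two criteria are different.

## 6. Conclusions

Two exact criteria for the convergence of SAA with expectation constraints have been established. Under an integrable envelope, the condition $z^\#=z^*$ characterizes convergence with probability one for all integrands, and no sampling method can enlarge the resulting class of problems. For semialgebraic problems with a fixed noise satisfying (e) and (f), convergence in probability is characterized by the absence of a continuous field (8). For odd $q\ge3$, neither criterion can be checked by an algorithm.

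The criteria concern global solutions of the sampled problem and do not address the cost of computing them. The integrands constructed in Theorem 7 have no uniform derivative bound, and Theorem 10 does not assert convergence with probability one. It would be interesting to know whether condition (8) is decidable for two equality constraints, and whether Theorem 12 holds for polynomial means when $C$ is a box.
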